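# Parametric min-cuts for all pairs in almost-linear time, for bounded degree or a bounded number of routes

Claude

*Autonomous unpublished manuscript*

## Abstract

Aneja, Chandrasekaran and Nair considered an undirected network in which arc $e$ has capacity $\min\{b_e,\lambda\}$, and described the min-cuts of all pairs for all $\lambda$ by at most $2m$ min-cut trees. We ask how many trees are needed, and how quickly they can be found, if each pair may use whichever tree suits it best.

For polynomially bounded integer capacities, we show that $(k\log n)^{O(k)}$ trees contain a min-cut for every pair and every $\lambda$ at which the min-cut value is at most $k\lambda$. A randomized algorithm finds them in $(k\log n)^{O(k)}m^{1+o(1)}$ time. After almost-linear preprocessing, one can therefore report in polylogarithmic time the exact $k$-route flow value of any pair, for fixed $k$, or the whole parametric flow function of any pair, for bounded degree. The number of trees must depend exponentially on $k$.

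*Keywords:* Parametric min-cuts; Min-cut trees; Multiroute flows; Randomized algorithms

## 1. Introduction

Let $G(N,A,b)$ be a connected undirected network with $n$ nodes, $m$ arcs and no parallel arcs. Throughout, the capacities $b_e$ of $G$ are positive integers bounded by a polynomial in $n$. A *min-cut tree* of Gomory and Hu [11] is a tree on $N$ in which every link determines a minimum cut between its two ends. The smallest link on the path between any two nodes then determines a minimum cut between them. Both a maximum flow [7] and a min-cut tree [2,3] can now be computed in $m^{1+o(1)}$ time.

Aneja, Chandrasekaran and Nair [5] studied the network $G(\lambda)$ with capacities $\min\{b_e,\lambda\}$. Its min-cut value $v_{st}(\lambda)$ is concave and piecewise linear, with integer slopes. Intersecting this function with the line $k\lambda$ gives the maximum $k$-route flow value of Kishimoto [13]. They obtain $v_{st}$ for one pair from at most $\deg(s)+1$ maximum flows. For all pairs they construct up to $2m$ min-cut trees, each valid on an interval of $\lambda$. So for bounded degree one pair takes almost-linear time, whereas even the size bound for the all-pairs description is quadratic.

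We drop the requirement that one tree serve all pairs at a given $\lambda$. By a *tree* we shall mean a tree whose leaves are the nodes of the network. Each link *displays* the cut obtained by deleting it. A min-cut tree takes this form when each node is moved to a pendant leaf. A family of trees is a *$k$-cover* if, whenever $\lambda>0$ and $v_{st}(\lambda)\le k\lambda$, some member displays a minimum $s$–$t$ cut of $G(\lambda)$. If the maximum degree is at most $k$, this includes every pair and every $\lambda$.

**Theorem 1.** *Let $1\le k<n$. A randomized algorithm finds, in expected time $(k\log n)^{O(k)}m^{1+o(1)}$, a family of $(k\log n)^{O(k)}$ trees that is a $k$-cover with probability at least $1-1/n$. If only the pairs containing a specified source are required, $2^{O(k)}(\log n)^{O(1)}$ trees and expected time $2^{O(k)}m^{1+o(1)}$ suffice.*

The time is almost linear for all pairs when $k=o(\log n/\log\log n)$, and for one source when $k=o(\log n)$. An example (Theorem 2) shows that exponential dependence on $k$ is necessary. We do not know whether the better bound extends to all pairs.

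The closest earlier work is of two kinds. Elmaghraby [10] treated one varying arc, and Barth et al. [6] showed that $2^k$ min-cut trees suffice when only $k$ arcs of the network vary. Here every arc varies, and each cut has its own unknown set of arcs at capacity $\lambda$. For multiroute flows, Kabadi et al. [12] studied when a single cut tree exists. The ancestor tree of Cheng and Hu [8] gives all $k$-route values from $n-1$ single-pair computations, that is, in $nm^{1+o(1)}$ time. We know of no better earlier bound, even for $k=2$.

Our method guesses the arcs at capacity $\lambda$, for many cuts at once, by sampling paths from a flow. This is in the spirit of color-coding [4]. Sampling terminals at geometric rates comes from Li and Panigrahi [14], and centroid recursion was used for min-cut trees in [1].

Section 2 develops the sampling and treats one source. Section 3 treats all pairs and gives the example. Section 4 contains applications.

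## 2. Parametric min-cuts for a specified source

Write $\delta(X)$ for the set of arcs with exactly one end in $X$. Write $c(X)$ for their capacity, and $c(X,Y)$ for the capacity between disjoint sets. For any capacities,

$$c(X\cap Y)+c(X\cup Y)+2c(X\setminus Y,Y\setminus X)=c(X)+c(Y),\tag{1}$$

$$c(X\setminus Y)+c(Y\setminus X)+2c(X\cap Y,\overline{X\cup Y})=c(X)+c(Y).\tag{2}$$

### 2.1. Reduction to a short interval

Put $K=k+2$, $\beta=1+1/(200K)$ and $L=K\log_2 n$. An *instance* $H$ is a network, possibly with parallel arcs, with parameter $\lambda\in[1,\beta]$. Each arc is either *fixed*, with constant capacity at most $3K$, or *free*, with capacity $\min\{b_e,\lambda\}$ where $b_e>1$. Its cut function is $c_\lambda$, and $c$ means $c_1$. Thus $c\le c_\lambda\le\beta c$.

A *target* $(S,s,t,\lambda)$ consists of a cut $S$ that is the unique minimum $s$–$t$ cut of $H(\lambda)$ and has $c_\lambda(S)\le K$. Its *open arcs* are the free arcs of $\delta(S)$ with $b_e>\lambda$. Their number $h\le K$ is its *order*. A target keeps its status and order if we increase capacities outside $\delta(S)$, or contract a set lying on one side of $S$. A procedure *catches* the target if it returns a tree displaying $S$.

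**Lemma 1.** *Suppose a procedure catches each target with probability at least $\pi$. Then $O(K\pi^{-1}\log^2n)$ runs, on instances with $2m$ arcs, give a $k$-cover with probability at least $1-1/n$. The same holds for targets and pairs with a specified source.*

**Proof.** For each pair, the set $\{\lambda>0:v_{st}(\lambda)\le k\lambda\}$ is a ray. The breakpoints divide it into at most $n$ intervals, whose finite endpoints are rationals with denominators at most $m$. In the interior of each interval choose a polynomially bounded multiple of $1/(2m^2)$. By concavity, a cut that is minimum at this point is minimum on the whole interval. So it suffices to serve at most $n^3$ triples $(s,t,\lambda)$.

Beside each arc add one of constant capacity $\theta w_e$. The $w_e$ are independent and uniform in $\{1,\dots,n^7\}$. The number $\theta$ is inverse polynomial, and makes the added capacity less than $1/(2m^2)$ in total. For each triple, a minimum cut of the perturbed network is then minimum in $G(\lambda)$.

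The isolation lemma [16] says that, under uniform weights from $\{1,\dots,W\}$, a family of subsets of an $m$-set has a unique lightest member with probability at least $1-m/W$. Hence all these cuts are unique with probability at least $1-1/(2n)$. Each has capacity at most $(k+1)\lambda$.

Cover the range of the chosen points by $O(K\log n)$ intervals $[\alpha,\beta\alpha]$, where $\alpha=2^a(1+i/(200K))$ for integers $a$ and $0\le i<200K$. Dividing capacities by $\alpha$ gives an instance in which the relevant cuts are targets. Run the procedure $O(\pi^{-1}\log n)$ times on each instance. □

All instances below have at most $n$ nodes and polynomially many arcs. We evaluate them only at $1$ and $\beta$, where capacities have a polynomially bounded common denominator. Small instances arising at the same step are solved together as a disjoint union, so the bounds of [2,7] apply to their total size. To *guess* means to choose uniformly at random.

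### 2.2. Sampling paths

Fix a node $z$ and a multiple $\kappa$ of $0.01$ in $[0.9,2K]$. Fix also a set $T\not\ni z$ of *terminals*, each satisfying $v_{xz}(1)\ge\kappa$. A set $X$ is *tight* if it meets $T$, avoids $z$, and has $c(X)\le\kappa+0.1$.

**Lemma 2.** *Given $R\subseteq T$, we can use $L^{O(1)}$ maximum flows to generate a set $Q$ with $z\in Q\subseteq R\cup\{z\}$, and an acyclic flow $f$ in $H(1)$ from $R\setminus Q$ to $Q$. Each node supplies at most $\kappa$. Each given $p\in R$ is* full*, meaning that it supplies at least $\kappa-0.01$, with probability $L^{-O(1)}$.*

**Proof.** Proceed in rounds, starting with $R'=R$. Make each node of $R'$ a supplier with probability $\rho=1/(800K)$. Let $Q$ consist of $z$ and the other nodes of $R'$. Treating $Q$ as one sink, find a maximum flow with supplies at most $\kappa$, and make it acyclic [17]. Then remove the full nodes from $R'$.

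We use the theorem of Lovász [15] and Cherkassky [9]. For any set of distinguished nodes there is a fractional packing of paths between them, in which the paths ending at each node weigh as much as a minimum cut separating it from the others. Apply this to pendant copies of the nodes of $R'\cup\{z\}$, attached by arcs of capacity $\kappa$. Each copy receives weight $\kappa$.

Keeping the paths between suppliers and nonsuppliers shows that the expected unused supply is at most $\rho^2\kappa|R'|$. The expected number of suppliers that are not full is therefore at most $100\rho^2\kappa|R'|\le\rho|R'|/4$. So a round multiplies the expected size of $R'$ by at most $1-3\rho/4$. After $O(K\log n)$ rounds, $R'$ is empty with probability at least $1/2$. Return the pair $(Q,f)$ of a random round. □

**Lemma 3.** *Let $x\in T$ and $z\in Q$. Let $E_x$ be the set of free arcs that belong to $\delta(X)$ for some tight $X\ni x$ disjoint from $Q$. There is a set $U_x$, disjoint from $Q$, that contains an end of every arc of $E_x$ and has $c(U_x)=O(K^2\log n)$.*

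**Proof.** For each $g\in E_x$ choose such a set $X_g$. Decompose an $x$–$z$ flow of value $\kappa$ into simple paths. Say that a path *suits* $g$ if it meets $\delta(X_g)$ only in $g$. These paths weigh at least $\kappa-(c(X_g)-1)\ge0.9$. By random sampling, there are $O(K\log n)$ paths such that every $g\in E_x$ is suited by one of them.

On each of these paths take the last arc $g$ that it suits, if there is one. All nodes preceding $g$ lie in $X_g$. The union of these sets $X_g$ serves as $U_x$. □

**Algorithm.** *Sample*$(H,z,\kappa,T,h)$

*Step 0:* Guess $j\in\{1,\dots,\lceil\log_2n\rceil+2\}$. Put each terminal in $R$ with probability $2^{-j}$, and apply Lemma 2.

*Step 1:* Make each full node an *origin* independently with probability $\sigma=L^{-C}$, where $C$ is a sufficiently large constant.

*Step 2:* From each origin draw $h$ independent paths to $Q$, choosing each next arc in proportion to its outgoing flow.

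When the path distribution of each supplier is weighted by its supply, the distributions together decompose $f$. In particular, for $h\le K$ the expected total length of the drawn paths is $O(K^2)$ times the number of arcs.

**Lemma 4.** *Let $S_0\subseteq S_1$ be tight, with $|S_1\cap T|\le2|S_0\cap T|$. Let $e_1,\dots,e_h$ be distinct free arcs of $\delta(S_0)\cap\delta(S_1)$, where $1\le h\le K$, and let $x_1,x_2\in T$. With probability at least $h!\,(3K)^{-h}L^{-O(1)}$, the set $Q$ avoids $S_1$ and there is an origin $p\in S_0$ whose paths, suitably numbered $P_1,\dots,P_h$, satisfy the following.*

(a) *$P_i$ meets $\delta(S_0)\cup\delta(S_1)$ only in $e_i$.*

(b) *If $p\in X$, $X\cap Q=\emptyset$ and $c(X)\le\kappa+0.5$, then no $P_i$ enters $X$ along a free arc.*

(c) *The paths of the other origins avoid $S_1$ and use no arc of $E_p\cup E_{x_1}\cup E_{x_2}$.*

**Proof.** Suppose that $2|S_1\cap T|\le2^j<4|S_1\cap T|$. With probability at least $1/16$, the set $R\cap S_1$ consists of one node $p\in S_0$. With probability $L^{-O(1)}$ this node is full, and then $Q$ avoids $S_1$. Condition on $(Q,f)$, and on $p$ being an origin.

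The paths from $p$ have total weight at least $\kappa-0.01$. Those meeting $\delta(S_0)$ only in $e_i$ weigh at least $\kappa-0.01-(c(S_0)-1)\ge0.89$, and the same holds for $S_1$. All paths through $e_i$ weigh at most $1$, so those with both properties weigh at least $0.78$. One draw therefore has both properties with probability at least $1/(3K)$. Hence (a) has probability at least $h!(3K)^{-h}$.

In (b), the net flow out of $X$ is at least $\kappa-0.01$. A free arc carrying flow inwards would force $c(X)\ge\kappa+0.99$.

For (c), let $U=S_1\cup U_p\cup U_{x_1}\cup U_{x_2}$. Every path meeting $U$ must leave it, so such paths weigh at most $c(U)=O(K^2\log n)$. The expected number drawn from other origins is at most $\sigma h\,c(U)/0.89\le1/2$. These draws are independent of those from $p$. □

Given the paths, form an instance $H^+$, with cut function $c^+_\lambda\ge c_\lambda$, as follows.

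- A free arc on exactly one path becomes a *track arc*. It remains free, with $b_e=\infty$.
- Every other arc on a path is *locked*. It becomes fixed, with capacity $3K$.
- Each node of $Q\setminus\{z\}$ is joined to $z$ by a new locked arc.

Write $c^+=c_1^+$, and call a set *$H^+$-tight* if it is tight for $c^+$. A set $X\not\ni z$ with $c^+(X)\le\kappa+0.5$ cuts no locked arc, and so avoids $Q$. On the event of Lemma 4 we therefore have:

(b′) If $p\in X$, $z\notin X$ and $c^+(X)\le\kappa+0.5$, then no $P_i$ enters $X$.

(c′) No path of another origin crosses an $H^+$-tight set containing $p$, $x_1$ or $x_2$.

A tight set that omits $p$ may still be crossed twice by $P_i$. Call a terminal *pinned* to $P_i$ if it lies in an $H^+$-tight set that meets $P_i$ and omits $p$.

**Lemma 5.** *Assume the event of Lemma 4, and let $t$ be pinned to $P=P_i$. Let $Y_1,Y_2$ be $H^+$-tight sets containing $p$, such that $Y_2$ contains every node of $P$ in $Y_1$. If $t\in Y_1$, then $t\in Y_2$.*

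**Proof.** Let $X$ be a set that pins $t$, and put $X_1=X\cap Y_1$. By (1), both $X_1$ and $X\cup Y_1$ have capacity at most $\kappa+0.2$, and $c^+(X\setminus Y_1,Y_1\setminus X)\le0.1$.

Consider an arc on which $P$ enters $X$. By (b′) for $X\cup Y_1$, its tail is in $Y_1\setminus X$. Every arc of $P$ has capacity at least $1$ in $H^+$, so its head is in $X_1$. Thus $P$ meets $X_1$, and it later leaves $X_1$ on some arc $uw$. We have $u\in X_1\cap Y_2$.

Suppose $t\notin Y_2$. Then $t\in X_1\setminus Y_2$ and $p\in Y_2\setminus X_1$, so (2) gives
$$c^+(Y_2\setminus X_1)\le\kappa+0.3,\qquad c^+(X_1\cap Y_2,\overline{X_1\cup Y_2})\le0.15 .$$
The second inequality forces $w\in Y_2\setminus X_1$. Then $P$ enters this set, contrary to (b′). □

### 2.3. The algorithm for one source

**Algorithm.** *Source*$(H,z)$

*Step 0:* Guess $h\in\{0,\dots,K\}$. If $h=0$, return a min-cut tree of $H(\beta)$. Otherwise guess $\kappa$, and let $T=\{x\ne z:v_{xz}(1)\ge\kappa\}$.

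*Step 1:* Run *Sample* and form $H^+$. In $H^+$, also fix every free arc that is not a track arc at its capacity for $\lambda=\beta$. Find a min-cut tree $\mathcal T_1$ of $H^+(1)$.

*Step 2:* Choose one path of each origin at random. Let $\Lambda$ be the least integer exceeding $K$ plus the total capacity of $H^+(1)$. For each chosen path, add $\Lambda$ to each of its arcs in $H^+(1)$. Find a min-cut tree $\mathcal T_2$ of the resulting network.

*Step 3:* Return $\mathcal T_1$ or $\mathcal T_2$ at random.

We analyze this algorithm in the generality needed in Section 3. Call $z$ *central* for a target if $v_{xz}(\beta)\ge c_\lambda(S)$ for each $x\in\{s,t\}\setminus\{z\}$. Both $s$ and $t$ are central.

A target of order $0$ is still the unique minimum cut at $\beta$, so it is caught when $h=0$ is guessed. Now let the order be $h\ge1$ and let $z$ be central. Choose the names so that $t\in S$ and $s,z\notin S$. Let $\kappa$ be the largest multiple of $0.01$ not exceeding $c_\lambda(S)-0.01$. Then $\{s,t\}\setminus\{z\}\subseteq T$ and $c_\lambda(S)\le\kappa+0.02$.

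Apply Lemma 4 with $S_0=S_1=S$, the open arcs, and $\{x_1,x_2\}=\{s,t\}\setminus\{z\}$. Since $h!(3K)^{-h}\ge e^{-3K}$, the guesses and the sampling succeed with probability $2^{-O(K)}L^{-O(1)}$. Assume that they do. Then $S$ is a target of $H^+$, with unchanged capacity, and
$$c^+_\lambda(X)=c^+(X)+(\lambda-1)\tau(X),\tag{3}$$
where $\tau(X)$ counts the track arcs of $\delta(X)$. In particular $\tau(S)=h$.

Call $X$ *cheap* if it avoids $z$, contains $p$, $s$ or $t$, and has $c^+(X)\le c^+(S)$. By (c′), (3) and uniqueness:

(∗) A cheap set that separates $s$ from $t$, and is crossed at most once by each $P_i$, equals $S$.

By (b′), every cheap set containing $p$ is crossed exactly once by each $P_i$.

Suppose that $\mathcal T_1$ does not display $S$. Take the side avoiding $z$ of the minimum $s$–$t$ cut that it does display. This set is cheap, so some $P=P_i$ crosses it at least twice, and it omits $p$. Hence $s$ or $t$ is pinned to $P$. Assume that Step 2 chooses $P$, which has probability $1/h$.

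Consider the links of $\mathcal T_2$ with values in $[\Lambda,\Lambda+K]$, and take their sides avoiding $z$. Each side is crossed just once by the chosen paths in total. It has $c^+\le K$ and so avoids $Q$. It therefore contains an initial segment of one chosen path and no node of the others. Since the sides are laminar, they form one *chain* for each origin, and sets in different chains are disjoint.

Distinct sets in a chain contain distinct initial segments. Indeed, both ends of such a link lie on chosen paths, and no other link separates those ends.

The *row* of a cheap set containing $p$ is the index of the arc on which $P$ leaves it. Suppose such a set has row $i$. Then the minimum cut in $\mathcal T_2$ between the ends of the $i$th arc is a member $M_i$ of the chain of $p$. It is cheap, and it minimizes $c^+$ among the sets crossed by chosen paths only in that arc.

Let $a$ be the row of $S$. If $i\le a$, then $c^+(M_i\cap S)\ge c^+(M_i)$, so $M_i\cup S$ is cheap by (1). Likewise $M_i\cap S$ is cheap if $i\ge a$. By (∗),
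$$i\le a,\ s\notin M_i\ \Longrightarrow\ M_i\subseteq S;\qquad i\ge a,\ t\in M_i\ \Longrightarrow\ S\subseteq M_i.\tag{4}$$

**Lemma 6.** *Algorithm Source catches each target having $z\in\{s,t\}$ with probability $2^{-O(K)}L^{-O(1)}$.*

**Proof.** In the notation above, $s=z$. If $\mathcal T_1$ fails, the pinned node must therefore be $t$. Lemma 5, applied to $S$ and $M_a$, gives $t\in M_a$. By (∗) we have $M_a=S$, so $\mathcal T_2$ displays $S$. □

Lemmas 1 and 6 prove the single-source part of Theorem 1.

## 3. Parametric min-cuts for all pairs

A laminar family divides the nodes into *regions*. Each region is a member of the family, or the whole node set, minus its maximal proper subsets in the family. The *torso* of the region is obtained by contracting each of those subsets, and the complement of the member. We merge parallel fixed arcs between contracted nodes.

Trees for the torsos combine into one tree displaying all their cuts: for each member of the family, fuse the two leaf links that represent it. A region that has not been assigned a tree receives a star.

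In our uses, a torso has $O(\log n)$ contracted nodes, each with capacity at most $2K$. It thus has $L^{O(1)}$ arcs between contracted nodes. The total size of the torsos used is therefore at most $L^{O(1)}$ times the size of the instance.

### 3.1. Targets with a central node

**Algorithm.** *Center*$(H,z)$

*Step 0:* Run Steps 0–2 of *Source*. Guess whether to return $\mathcal T_1$, to return *Source*$(H^+,z)$, or to continue.

*Step 1:* Write the chain of each origin as $\emptyset=M^0\subset M^1\subset\dots\subset M^l$. Bisect $[0,l]$ repeatedly, rounding midpoints down, until unit intervals remain. Guess a depth. For every interval $[u,v]$ at that depth, form the torso of $M^v\setminus M^u$ in $H^+$.

*Step 2:* In each torso, guess one of two operations:

- Merge the nodes of the chosen path that lie in $M^x$, where $x=\lceil(u+v)/2\rceil$.
- Merge $z$ with the nodes of that path that lie outside $M^x$, where $x=\lfloor(u+v)/2\rfloor$.

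Run *Source* from the merged node, and combine the trees.

**Lemma 7.** *Algorithm Center catches each target for which $z$ is central with probability $2^{-O(K)}L^{-O(1)}$.*

**Proof.** We continue the analysis of Section 2.3, with $s$ or $t$ pinned to $P$. By Lemma 6, it suffices to show that for some choice of the guesses, $S$ is a target with the specified source in a call to *Source*.

*Case 1: $t$ is pinned.* Lemma 5 and (4) give $S\subseteq M_a$. Let $a'$ be the largest row of a cheap set containing $p$ but not $t$. Lemma 5 gives $a'<a$ and $t\notin M_{a'}$. By (∗), $s\notin M_{a'}$. If there is no such row, put $a'=0$ and $M_0=\emptyset$. Either way, (4) gives
$$M_{a'}\subseteq S\subseteq M_a .$$

Let $a'<a_0\le a$, and let $B$ be the set of nodes of $P$ before its arc number $a_0$. We claim that $S$ is the unique minimum cut between $B$ and $s$ in $H^+(\lambda)$.

Suppose $B\subseteq X$, $s\notin X$ and $c^+_\lambda(X)\le c^+_\lambda(S)$. The set $X\cup S$ separates $t$ from $s$, so (1) gives $c^+_\lambda(X\cap S)\le c^+_\lambda(S)$. Thus $X\cap S$ is $H^+$-tight and contains $p$. It has exactly $h$ track arcs, and is cheap by (3). Its row is at least $a_0>a'$, so it contains $t$. Hence $X$ separates $t$ from $s$, and $X=S$.

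Write $M_{a'}=M^i$ and $M_a=M^j$. Take the smallest bisection interval $[u,v]$ containing $[i,j]$. Then $x=\lceil(u+v)/2\rceil$ satisfies $i<x\le j$. The torso preserves $S$, and the first operation of Step 2 merges a set $B$ of the required kind.

*Case 2: $s$ is pinned.* Lemma 5 gives $s\notin M_a$, so $M_a\subseteq S$. Let $a''$ be the smallest row of a cheap set containing $p$ and $s$, supposing for now that one exists. By Lemma 5, $a''>a$ and $s\in M_{a''}$. Then (∗) gives $t\in M_{a''}$, and (4) gives $S\subseteq M_{a''}$.

Let $a\le a_0<a''$, and let $B$ consist of $z$ and the nodes of $P$ after arc $a_0$. Suppose $t\in X$, $X\cap B=\emptyset$ and $c^+_\lambda(X)\le c^+_\lambda(S)$. Now $X\cap S$ separates $t$ from $s$, so $X\cup S$ is cheap by the same argument as before. Its row is at most $a_0<a''$, so it avoids $s$. Hence $X=S$.

Write $M_a=M^i$ and $M_{a''}=M^j$. In the smallest bisection interval containing $[i,j]$, the midpoint rounded down satisfies $i\le x<j$. So the second operation of Step 2 succeeds.

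If $a''$ does not exist, the same argument applies with $B=\{z\}$. The call *Source*$(H^+,z)$ then serves. □

### 3.2. Removing an open arc

**Lemma 8.** *Let $\mathcal T$ be a min-cut tree of $H(\beta)$ whose link values are at most $2K$, and let $z$ be a node. One min-cut tree computation and one call to Sample generate an instance $H'$ on the same nodes with the following property. Suppose a target of order $h$ has $s,t$ in one component $W$ of $\mathcal T-z$, and has an open arc $e$ with both ends outside $W$. Then, with probability $L^{-O(1)}$, it is a target of $H'$ of order $h-1$.*

**Proof.** Guess $\kappa$. Let $T$ consist of the neighbors $x$ of $z$ in $\mathcal T$ that have $v_{xz}(1)\ge\kappa$. Run *Sample* with one path per origin. With probability $1/2$, shorten every path by deleting its nodes up to and including its last visit to its origin's component of $\mathcal T-z$. Form $H^+$ from the resulting paths. Obtain $H'$ by fixing its track arcs at capacity $1$.

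Let $r\in W$ be the neighbor of $z$, and suppose that $\kappa\le v_{rz}(1)<\kappa+0.01$. Then $W\cap T=\{r\}$ and $c(W)\le v_{rz}(\beta)\le\kappa+0.02$.

If $X$ separates $s$ from $t$, so do $X\cap W$ and $W\setminus X$. Each of these has $c\ge c_\lambda(S)-0.01$. For such $X$, (1) and (2) give
$$c(X)\le c_\lambda(S)\ \Longrightarrow\ c(X\cup W)\le\kappa+0.03\ \text{ and }\ c(X\setminus W)\le\kappa+0.03.\tag{5}$$

Take $S$ to be the side avoiding $z$, and put $S_1=S\cup W$. Since $e\in\delta(S_1)$, (5) shows that $\kappa$ lies in the permitted range. Apply Lemma 4 to $e$, with $x_1=x_2=r$, in one of two ways.

(i) If $S\setminus W$ contains no terminal, take $S_0=S_1$. Then $p=r$. Suppose the paths are shortened.

(ii) Otherwise take $S_0=S\setminus W$. Suppose the paths are not shortened.

In either case, with probability $L^{-O(1)}$, the resulting path $P$ of $p$ avoids $W$ and crosses $S$ only in $e$. The other paths and $Q$ avoid $S_1$. Properties (b′) and (c′) also hold for shortened paths. The only arc of $\delta(S)$ that changes is $e$, so the cut function $c'_\lambda$ of $H'$ satisfies
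$$c'_\lambda(S)=c_\lambda(S)-(\lambda-1).$$

Let $X\not\ni z$ separate $s$ from $t$, with $c'_\lambda(X)\le c'_\lambda(S)$. Neither $X$ nor $W$ cuts a locked arc. By (5), $X\cup W$ is $H^+$-tight, and it contains $r$. Since all paths avoid $W$, they cross $X$ exactly where they cross $X\cup W$. By (c′), only $P$ can do so.

We claim that $P$ crosses at most once. In case (i) this is (b′). In case (ii), two crossings would pin $r$ to $P$. But $S_0$ and $S_1$ are $H^+$-tight, contain $p$, and contain the same nodes of $P$, while $r\in S_1\setminus S_0$. This contradicts Lemma 5.

It follows that $c_\lambda(X)\le c'_\lambda(X)+(\lambda-1)\le c_\lambda(S)$, and so $X=S$. □

### 3.3. The algorithm for all pairs

Recall the centroid decomposition of a tree. Its first *piece* is the whole tree. Deleting a centroid of a piece produces its child pieces, each at most half as large. There are $O(\log n)$ levels. A piece has $O(\log n)$ neighbors, since each is the centroid of an ancestor.

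**Algorithm.** *All Pairs*$(H,h)$

*Step 0:* Find a min-cut tree $\mathcal T$ of $H(\beta)$. If $h=0$, return it.

*Step 1:* In $H$ and $\mathcal T$, identify the ends of each link of value greater than $2K$. Guess a level of the centroid decomposition of $\mathcal T$. For each piece $D$ at this level, form its torso by contracting the components of $\mathcal T-D$.

*Step 2:* In each torso, let $z$ be the centroid of the piece. With equal probabilities, either run *Center*, or generate $H'$ by Lemma 8 and run *All Pairs*$(H',h-1)$.

*Step 3:* Combine the trees, and expand the nodes identified in Step 1 into stars.

Contracting links preserves the cuts of the remaining links and decreases no min-cut value. Thus $\mathcal T$ induces a min-cut tree of each torso at $\beta$, as Lemma 8 requires.

**Lemma 9.** *Algorithm All Pairs catches each target of order $h$ with probability $L^{-O(K)}$. On an instance with $2m$ arcs its expected time is $L^{O(K)}m^{1+o(1)}$.*

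**Proof.** Order $0$ was treated in Section 2.3, so let $h\ge1$. Since $c_\beta(S)\le2K$, the identifications in Step 1 preserve the target.

Call a piece $D$ *admissible* if it contains $s$ and $t$, and no open arc has both ends in one component of $\mathcal T-D$. The whole tree is admissible. Take a smallest admissible piece $D$, with centroid $z$.

We first show that $S$ splits no component $W$ of $\mathcal T-D$. Let $r\in W$ be the end of the link joining $W$ to $D$. Replacing $S$ by its complement if necessary, assume $r\notin S$, and put $Z=S\cap W$. The minimality of the link's cut gives $c_\beta(W\setminus Z)\ge c_\beta(W)$. The arcs between $Z$ and $W\setminus Z$ belong to $\delta(S)$ and are not open. Therefore
$$c_\lambda(Z,W\setminus Z)=c_\beta(Z,W\setminus Z)\ge c_\beta(Z,\overline W)\ge c_\lambda(Z,\overline W).$$
Hence $c_\lambda(S\setminus Z)\le c_\lambda(S)$. Since $s,t\notin W$, uniqueness gives $Z=\emptyset$. So the target survives in the torso of $D$.

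If $z$ lies on the tree path between $s$ and $t$, then $z$ is central and Lemma 7 applies. Otherwise $s$ and $t$ lie in a child piece $D'$, which is not admissible. Every component of $\mathcal T-D'$, except the one containing $z$, is a component of $\mathcal T-D$. So the component containing $z$ holds both ends of an open arc, and Lemma 8 applies.

The success probabilities therefore satisfy $\pi_0=1$ and
$$\pi_h\ge L^{-O(1)}\min\{2^{-O(K)},\pi_{h-1}\},$$
which gives $\pi_h\ge L^{-O(K)}$. The recursion has depth at most $K$. Each level multiplies the total size by $L^{O(1)}$ and uses $L^{O(1)}$ flow and min-cut tree computations. This gives the time bound. □

Guessing $h$ and applying Lemma 1 completes the proof of Theorem 1.

### 3.4. An example

The maximum $k$-route flow value between $s$ and $t$ is $k\lambda^*$, where $\lambda^*=\max\{\lambda\ge0:v_{st}(\lambda)\ge k\lambda\}$ [5,13].

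**Theorem 2.** *For $k=2d+1$, a $k$-cover for a single source may require $\binom d{\lfloor d/2\rfloor}$ trees. Under the randomized strong exponential time hypothesis (SETH), the $k$-route values from one source to all nodes cannot be found in time $2^{o(k)}m^{2-\varepsilon}$ for any $\varepsilon>0$.*

**Proof.** Take subsets $I_1,\dots,I_q$ and nonempty subsets $J_1,\dots,J_q$ of $\{1,\dots,d\}$. Put $g=2dq$, $M=20kgq$ and $\lambda_i=M-4gi$. Let $\chi_{ij}$ be $1$ if $j\in I_i$, and $-1$ otherwise.

The main nodes are $s=t_0,t_1,\dots,t_q$, together with $y_1,\dots,y_d$ and $x_1,\dots,x_q$. Include an arc $sy_j$ of capacity $M$ for each $j$. All other connections consist of as few two-arc paths as possible, each of capacity at most $\lambda_q$. Their capacities are thus constant for $\lambda\ge\lambda_q$.

Connect $t_i$ to $y_j$ with capacity $u_{ij}$, where
$$u_{ij}=2g+\tfrac g2(\chi_{i+1,j}-\chi_{ij})\quad(1\le i<q),\qquad u_{qj}=\lambda_q+\sum_{l<q}u_{lj}-g\chi_{qj}.$$
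These numbers satisfy
$$\lambda_i+\sum_{l<i}u_{lj}-\sum_{l\ge i}u_{lj}=g\chi_{ij}.\tag{6}$$
Connect $x_l$ to $s$ with capacity $|J_l|-1$, and to each $y_j$, $j\in J_l$, with capacity $1$. The capacities at the nodes $x_l$ total less than $g$.

In the network built so far, let $F_i$ be the capacity at $\lambda_i$ of the cut whose source side has the main nodes $t_0,\dots,t_{i-1}$, the $y_j$ with $j\in I_i$, and every $x_l$. Then $F_i\le dM+4dgq$. Finally, connect $t_{i-1}$ to $t_i$ with capacity $k\lambda_i-F_i$, which exceeds $kM/2$. The network has size $O(kq)$ and can be built in that time.

Consider at $\lambda_i$ the cuts separating $t_0,\dots,t_{i-1}$ from $t_i,\dots,t_q$. By (6), the best of them put $y_j$ with $s$ exactly when $j\in I_i$. Moving $x_l$ away from $s$ saves $1$ if $J_l\cap I_i=\emptyset$, and is a loss otherwise. Their minimum is therefore $k\lambda_i-o_i$, where $o_i$ counts the sets $J_l$ disjoint from $I_i$.

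Any other $s$–$t_i$ cut is of one of two kinds. If it separates two consecutive pairs of the $t$'s, it costs more than $kM$. If it separates only the pair $t_{l-1},t_l$, with $l<i$, it costs at least $k\lambda_l-q-d(\lambda_l-\lambda_i)>k\lambda_i$. Hence
$$v_{st_i}(\lambda_i)=k\lambda_i-o_i.$$

Let the $I_i$ be all the sets of size $\lfloor d/2\rfloor$. The corresponding minimum cuts cross pairwise, so no tree displays two of them. This proves the first statement.

For the second, the $k$-route value for $s,t_i$ is at least $k\lambda_i$ exactly when $o_i=0$. Under SETH, for every $\varepsilon>0$ there is a $C$ such that a disjoint pair $I_i,J_l$ cannot be detected in $O(q^{2-\varepsilon})$ time when $d=C\log q$ [18]. For such $d$ we have $2^{o(k)}=q^{o(1)}$. □

## 4. Applications

### 4.1. Maximum multiroute flows

Let $\rho_j(S)$ be the capacity of $\delta(S)$ in $G$ after its $j$ largest arcs are removed. Then $c_\lambda(S)=\min_{j\ge0}\{j\lambda+\rho_j(S)\}$. Let $\rho_j^{st}$ be the minimum of $\rho_j$ over the cuts of a $k$-cover that separate $s$ from $t$. The definition of a cover gives
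$$\min\{v_{st}(\lambda),k\lambda\}=\min\Big\{k\lambda,\ \min_{0\le j<k}\,(j\lambda+\rho^{st}_j)\Big\}.\tag{7}$$
For every $l\le k$, the maximum $l$-route flow value is therefore
$$\min_{0\le j<l}\ \frac{l}{l-j}\,\rho_j^{st}.$$

The numbers $\rho_0,\dots,\rho_{k-1}$ for all links of a tree take $O((m+kn)\log n)$ time to compute. Total capacities come from subtree sums. For the largest arcs, scan the arcs in decreasing order and record each on the links of its tree path, using union–find to skip links that already have $k$ records. Each $\rho^{st}_j$ then needs one path-minimum query per tree.

For fixed $k$, preprocessing thus takes expected time $m^{1+o(1)}$. With probability at least $1-1/n$, all exact $k$-route values are afterwards available in polylogarithmic time each.

### 4.2. Networks of bounded degree

If the maximum degree is at most $k$, the left side of (7) is $v_{st}(\lambda)$ for every $\lambda$. For bounded degree, the all-pairs parametric min-cuts of [5] therefore have a representation of size $n(\log n)^{O(1)}$, computable in almost-linear expected time. The whole function $v_{st}$ can be read from it in polylogarithmic time. So can the residual flow value after one arc destruction, and the value of the two-person game, which [5] derives from this function.
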